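# GEQ Beyond Contraction: A Sharp Complexity Threshold for Gaussian Kernel Equilibrium Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian kernel inspired equilibrium models (GEQ) have an equilibrium for every weight matrix $W$, but their published guarantees assume $\|W\|<1$. We determine how far this assumption can be relaxed before the forward pass becomes hard. We study worst-case dense weights and a bandwidth that does not depend on the state. Let $\mu_*=(e^{3/2}/2)^{1/2}\approx1.497$. If $\|W\|\le\mu_*$, or if the model has one patch, a state with fixed-point residual $\varepsilon$ can be found in time polynomial in the instance size and $\log(1/\varepsilon)$. Under any norm bound larger than $\mu_*$, the same problem is CLS-complete with two patches. Under the same bound, approximating the optimal value of the hidden optimization problem, to an accuracy given in binary, is NP-hard with one patch. With polynomially many two-dimensional patches, even locating an equilibrium to within distance one in each coordinate is CLS-hard.

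## 1 Introduction

An equilibrium model defines its features by an equation, so every prediction requires solving that equation. Optimization-induced models (OptEqs) [2] take it to be the stationarity condition of a hidden objective. GEQ [1] puts a Gaussian kernel in this objective and applies it separately to $N$ patches of the feature map. For an input $x$, write $u=Ux+b$ and split the residual $r=u-Wz$ into patches $r_1,\dots,r_N$. The hidden problem and the equilibrium equation are

$$\min_{z\ge0}\ G(z)=\frac12\|z\|^2-\frac1{2\gamma}\sum_{j=1}^N e^{-\gamma\|r_j\|^2},\tag{1}$$

$$z=T(z):=\sigma\big(W^\top\Phi(u-Wz)\big),\qquad \Phi(r)=\big(e^{-\gamma\|r_j\|^2}r_j\big)_{j\le N},\tag{2}$$

where $\sigma$ is ReLU. These are Eqns (5)–(6) of [1] when $N=1$. For general $N$ they are the patch model of its Eqn (16), with the patch projection absorbed into $W$ and $u$.

The generalization, stability and similarity bounds of [1] all assume $\|W\|<1$, which makes $T$ a contraction. One may hope to drop this assumption. The map $T$ is bounded, so an equilibrium exists for all weights, and damped iteration always decreases $G$. The remaining question is whether an equilibrium can be found efficiently.

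The answer depends on the constant $\mu_*=(e^{3/2}/2)^{1/2}$ and on patch splitting. The table gives the worst-case complexity under a bound $\|W\|\le\mu$, with the accuracy written in binary.

| Task | $\mu\le\mu_*$ | $\mu>\mu_*$, $N=1$ | $\mu>\mu_*$, $N\ge2$ |
|---|---|---|---|
| Reach a given residual in (2) | polynomial | polynomial | CLS-complete |
| Approximate the value of (1) | polynomial | NP-hard | NP-hard |

Our contributions are the following.

- We locate the exact boundary of tractability, in both the norm bound and the number of patches, assuming that CLS is not solvable in polynomial time. The lower bound applies to every solver.
- We separate the equilibrium from the hidden optimum. With one patch and $\mu>\mu_*$, the first is easy and the second is NP-hard.
- We show that hardness persists at constant accuracy in the state when there are polynomially many patches of dimension two.

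## 2 Related Works

### 2.1 Implicit Models

Deep equilibrium models were introduced in [3]. Guarantees for their forward pass usually come from contraction or monotonicity [2, 4, 5, 6]. Recent work also gives polynomial complexity guarantees for structured equilibrium networks [7]. These are sufficient conditions for efficient inference. We know of no earlier computational lower bound for GEQ.

Our algorithms use standard tools. In particular, treating the Gaussian factor as an auxiliary scalar is the half-quadratic idea of Geman and Reynolds [8].

### 2.2 Complexity of Stationary Points

The class CLS [9] captures continuous local search. Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and that finding an approximate Karush–Kuhn–Tucker (KKT) point on the unit square is complete for it [10]. The same authors then proved completeness for box-constrained quadratic programs [11], which has since been extended to bilinear objectives [12].

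The closest work is [11], and Lemmas 1 and 2 below follow its plan: approximate a planar gradient by a piecewise linear circuit, then let a quadratic program perform backpropagation. We give our own versions because we need control of the Hessian. A two-patch GEQ cannot take an arbitrary quadratic program as its local model, since its Hessian is at least the identity on a subspace of codimension two. It also has no upper box constraints, and its Gaussian terms saturate, so distant equilibria must be excluded.

Our NP-hardness result parallels that of Pardalos and Vavasis for quadratic programs with one negative eigenvalue [13]. The distinction between a small residual and a small distance to a fixed point is studied in [14]. Our constant-accuracy construction uses the accuracy of Gaussian lattice sums, familiar from approximate approximation [15].

## 3 The Complexity of Gaussian Kernel Equilibrium Models

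### 3.1 Formulation of the forward problem

Norms are Euclidean for vectors and spectral for matrices. An instance consists of rational $W$, $u$, $\gamma>0$ and $\varepsilon>0$, written in binary, together with a partition of the rows into patches. An *$\varepsilon$-equilibrium* is a point $z\ge0$ with $\|z-T(z)\|\le\varepsilon$. Zero rows can be added to enlarge patches or to increase their number.

We use the notation

$$\varphi(s)=se^{-s^2},\qquad r_*=\sqrt{3/2},\qquad \beta_*=e^{-3/2},\qquad a=2\beta_*=\mu_*^{-2}.$$

With $q=\gamma\|r_j\|^2$, the eigenvalues of the $j$-th block of $D\Phi$ are $(1-2q)e^{-q}$ along $r_j$ and $e^{-q}$ in the other directions. They lie in $[-a,1]$, and $-a$ is attained at $q=3/2$. Since $\nabla G=z-W^\top\Phi(r)$, we obtain

$$(1-a\|W\|^2)I\preceq\nabla^2G\preceq(1+\|W\|^2)I.\tag{3}$$

Thus $G$ is convex up to $\|W\|=\mu_*$. We will see that this elementary condition is exactly the computational threshold.

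### 3.2 GEQ is easy with small weights or one patch

**Proposition 1.** *Finding an $\varepsilon$-equilibrium is in CLS. It takes polynomial time in each of the following cases.*

*(i) $\|W\|\le\mu_*$, with any number of patches. Here $\min_{z\ge0}G$ can also be approximated within $\varepsilon$ in polynomial time.*

*(ii) $N=1$, with any $W$.*

**Remark 1.** For $\|W\|<\mu_*$, strong convexity makes the equilibrium unique. It is then Lipschitz in $x$ with constant $\|W\|\|U\|/(1-a\|W\|^2)$. So a stability guarantee like Proposition 3 of [1] holds throughout this larger range.

### 3.3 Two patches make GEQ CLS-complete

**Proposition 2.** *Fix any $\mu>\mu_*$. Finding an $\varepsilon$-equilibrium is CLS-complete, even for instances with $N=2$, $\gamma=1$, $\|W\|\le\mu$ and $\|u\|\le3$. The patch dimension grows with the instance.*

Each patch is held near radius $r_*$, where its negative curvature cancels the regularizer of one neuron. This creates a nearly flat plane. The other neurons form a well-conditioned convex system that imposes a hard landscape on that plane. With one patch, the search reduces to one dimension and bisection succeeds.

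**Remark 2.** Dividing $u$ and $z$ by $\sqrt\gamma$ transfers the hardness result to any fixed bandwidth.

### 3.4 One patch already hides an NP-hard problem

GEQ is motivated by reading its output as the solution of (1). Above the threshold, this reading fails for every polynomial-time solver unless $\mathrm P=\mathrm{NP}$.

**Proposition 3.** *Fix any $\mu>\mu_*$. Approximating $\min_{z\ge0}G$ within $\varepsilon$, given in binary, is NP-hard for instances with $N=1$, $\gamma=1$ and $\|W\|\le\mu$.*

### 3.5 Small patches are hard at constant accuracy

Proposition 2 uses a large patch and an exponentially small residual. With many patches, neither is needed to show that the equilibrium itself is hard to locate.

**Proposition 4.** *Fix any $\mu>\mu_*$. Consider instances with $\gamma=1$, $\|W\|\le\mu$, polynomially bounded entries of $u$, and polynomially many patches, each of dimension two. It is CLS-hard to find a point within $\ell_\infty$-distance $1$ of some exact equilibrium.*

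**Remark 3.** These equilibria have polynomial norm, so the result also covers inverse-polynomial relative accuracy. By (4) below, damped iteration reaches any inverse-polynomial residual in polynomially many steps. Unless CLS is solvable in polynomial time, it must therefore sometimes pass such a stopping test while still far from every equilibrium.

## 4 Conclusions

For efficient inference with patch splitting, the condition $\|W\|<1$ of [1] can be relaxed to $\|W\|\le(e^{3/2}/2)^{1/2}$. No larger norm bound suffices unless CLS is solvable in polynomial time. Without patch splitting, a small residual is always easy to reach, but the hidden optimization problem becomes NP-hard at the same threshold. These are worst-case statements, and they leave open how trained convolutional models behave.

## A Appendix

### A.1 Proofs for proposition 1

Put $\Lambda=1+\|W\|^2$, or any rational upper bound for it. For $z\ge0$, let $d=T(z)-z$. Since $T(z)$ is the projection of $z-\nabla G(z)$ onto the nonnegative orthant, $\nabla G(z)^\top d\le-\|d\|^2$. By (3),

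$$G(z+d/\Lambda)\le G(z)-\frac{\|z-T(z)\|^2}{2\Lambda}.\tag{4}$$

Also $\|T(z)\|\le\|W\|\sqrt{N/\gamma}$. Hence $T$ maps into an explicit box in the orthant, and this box contains every equilibrium.

**Membership in CLS.** Approximate fixed points of polynomial-time computable self-maps of a box, with Lipschitz constant $2^{\mathrm{poly}}$, can be found in PPAD [14]. To apply this, replace $e^{-q}$ by a Taylor polynomial evaluated at $\min(q,Q)$, and clip the resulting map to the box. Polynomial $Q$ and polynomial degree give the required accuracy.

For PLS, discretize the box. The neighbor of $z$ is the rounded step in (4), and the potential is a rounded value of $G$. With polynomially many bits, every point that is not an $\varepsilon$-equilibrium has a strictly better neighbor. Membership in CLS now follows from [10].

**Case (i).** By (3), $G$ is convex. The ellipsoid method [16] finds a point of the box whose value is within $\min(\varepsilon/2,\varepsilon^2/(2\Lambda))$ of the minimum. By (4), this point is an $\varepsilon$-equilibrium.

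**Case (ii).** For $\beta\in[0,1]$, define

$$z_\beta=\arg\min_{z\ge0}\ \tfrac12\|z\|^2+\tfrac\beta2\|u-Wz\|^2,\qquad r_\beta=u-Wz_\beta.$$

Then $z_\beta=\sigma(\beta W^\top r_\beta)$, and $z_\beta$ is computable exactly in polynomial time for rational $\beta$ [17]. Comparison with $z=0$ gives $\|r_\beta\|\le\|u\|$. Strong convexity gives $\|z_\beta-z_{\beta'}\|\le\|W\|\|u\||\beta-\beta'|$.

The function $h(\beta)=e^{-\gamma\|r_\beta\|^2}-\beta$ is therefore $(1+2\gamma\|W\|^2\|u\|^2)$-Lipschitz. It satisfies $h(0)\ge0\ge h(1)$, and

$$\|z_\beta-T(z_\beta)\|\le\|W\|\|u\|\,|h(\beta)|.$$

Set $\varepsilon'=\varepsilon/(1+\|W\|\|u\|)$ and bisect, evaluating $h$ within $\varepsilon'/4$. Stop if the estimate has absolute value at most $\varepsilon'/2$. Otherwise its sign is correct. The Lipschitz bound forces termination after polynomially many steps. ∎

### A.2 Proofs for proposition 2

Let $\Pi$ be projection onto the unit cube and $\mathcal N(y)$ the normal cone of the cube at $y$. We use the following published result.

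**Theorem** ([10]). *The following promise problem is CLS-hard. We are given $L\ge1$ and $\eta>0$ in binary, and arithmetic circuits that evaluate a $C^1$ function $f:[0,1]^2\to\mathbb R$ and its gradient at rational points in polynomial time. Both $f$ and $\nabla f$ are $L$-Lipschitz. Find $y$ with $\operatorname{dist}(-\nabla f(y),\mathcal N(y))\le\eta$.*

Define $\operatorname{Res}(y)=\|y-\Pi(y-\nabla f(y))\|$. This function is $(2+L)$-Lipschitz and is at most $\operatorname{dist}(-\nabla f(y),\mathcal N(y))$. Conversely, the point $\Pi(y-\nabla f(y))$ has KKT error at most $(1+L)\operatorname{Res}(y)$. After redefining $\eta\in(0,1)$, it is thus CLS-hard to find $y\in[0,1]^2$ with

$$\operatorname{Res}(y)\le3\eta.\tag{5}$$

Call a feasible point $\xi$ *$\alpha$-stationary* for an objective $P$ if it is an exact KKT point of $P(\xi)-e^\top\xi$ for some $\|e\|\le\alpha$. All parameters chosen below have polynomial bit length.

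#### A.2.1 A circuit with reliable gradients

A ReLU circuit has gates $h_i=\sigma(p_i)$, where $p_i$ is affine in the input $y$ and the earlier gates. Its output $F$ is affine in $y$ and all gates.

A *$\zeta$-gradient* at $y$ is obtained from the chain rule with $\nabla h_i=d_i\nabla p_i$. Here $d_i=1$ if $p_i(y)>\zeta$, $d_i=0$ if $p_i(y)<-\zeta$, and $d_i\in[0,1]$ is arbitrary otherwise.

**Bit extraction.** For $\tau_0\in[0,2]$, set

$$q_i=\tau_{i-1}-2^{1-i},\qquad \tau_i=\sigma(q_i)+\sigma(-q_i).$$

Then $\tau_i$ is the distance from $\tau_0$ to the nearest odd multiple of $2^{1-i}$. Fix $\nu$ and put $\ell=2^{1-\nu}$. The signs of $q_1,\dots,q_\nu$ index the $2^\nu$ cells of length $\ell$ bijectively. The value $D=\tau_{\nu+1}$ is the distance to the center of the cell. Every $\zeta$-gradient of $D$ with respect to $\tau_0$ lies in $[-1,1]$.

Write $\operatorname{clip}(s)=\sigma(s)-\sigma(s-1)$ and $B_i=\operatorname{clip}(32q_i/\ell)$. If $D\le7\ell/16$, then $|q_i|\ge\ell/16$ for $i\le\nu$. In that case the $B_i$ are exact bits, and their $\zeta$-gradients vanish for $\zeta<1$.

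The expression $\operatorname{clip}(5-3B-3B')$ computes NAND, so any Boolean circuit can be applied to these bits. Its outputs always lie in $[0,1]$. When $D\le7\ell/16$, they are exact and have zero $\zeta$-gradient. For such a bit $B$ and $y_j\in[0,1]$,

$$By_j=\sigma\big(y_j+1-3(1-B)\big)-B.\tag{6}$$

The preactivation in (6) has absolute value at least one, so the $\zeta$-gradient of this expression is correct too.

**Lemma 1.** *Given $f$ and $\eta$, one can construct in polynomial time a ReLU circuit $F$ and $\zeta>0$ such that, for every $y\in[0,1]^2$, every $\zeta$-gradient of $F$ at $y$ is within $\eta$ of $\nabla f(y)$.*

*Proof.* Choose $\ell\le\eta/(1000L)$ and $\zeta=\eta\ell/100$. For each shift $\theta\in\{0,\ell/2\}^2$, apply bit extraction to $y_1+\theta_1$ and $y_2+\theta_2$. Denote the two distances by $D_1^\theta,D_2^\theta$.

The bits identify a square cell. Take the affine Taylor approximation of $f$ at the projection of its center onto $[0,1]^2$. A Boolean circuit of polynomial size computes the coefficients in fixed-point binary, and (6) evaluates the resulting affine function. Call the output $A_\theta(y)$.

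With enough bits, whenever both distances are at most $7\ell/16$, we have $|A_\theta-f|\le L\ell^2$, and every $\zeta$-gradient of $A_\theta$ is within $L\ell$ of $\nabla f$. On the whole square, $|A_\theta|\le K$ for a computable $K$ with $1\le K\le2^{\mathrm{poly}}$. Define

$$F_\theta=A_\theta+\sum_{j=1}^2\Big[\frac\eta4D_j^\theta+\frac{64K}{\ell}\,\sigma\Big(D_j^\theta-\frac{3\ell}8\Big)\Big],\qquad F=\min_\theta F_\theta.$$

Compute the minimum in two rounds using $\min(s,t)=s-\sigma(s-t)$. A $\zeta$-gradient of $F$ is then a convex combination of $\zeta$-gradients of candidates with $F_\theta\le F+2\zeta$.

In each coordinate, the distances for the two shifts sum to $\ell/2$. Hence some $\theta^*$ has both distances at most $\ell/4$, and $F_{\theta^*}\le2K$. A candidate with a distance above $7\ell/16$ has $F_\theta\ge3K$. Any other candidate with a distance at least $5\ell/16$ satisfies

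$$F_\theta-F_{\theta^*}\ge\frac\eta4\cdot\frac\ell8-2L\ell^2>2\zeta.$$

So only candidates with both distances below $5\ell/16$ contribute. Their penalty gates have $d_i=0$, and their gradient error is at most $L\ell+\sqrt2\eta/4\le\eta$. ∎

#### A.2.2 A well-conditioned quadratic program

**Lemma 2.** *Given a ReLU circuit $F$ with $k\le2$ inputs and $\zeta,\eta>0$, one can construct in polynomial time $\delta\in(0,1/10)$ and*

$$P(\xi)=\tfrac12\xi^\top H\xi-c^\top\xi+P(0),\qquad \xi=(y,v),\quad y\in\mathbb R^k,\quad v\ge0,$$

*with the following properties.*

*(a) $\|H\|\le4$, $\ 1.2I\preceq H_{vv}\preceq1.3I$, and $\xi^\top H\xi\ge\|\xi\|^2/3$ for feasible $\xi$.*

*(b) Let $\xi$ be $\delta^2$-stationary and put $\bar y=\Pi y$. Some $\zeta$-gradient $\hat g$ of $F$ at $\bar y$ satisfies $\operatorname{dist}(-\hat g,\mathcal N(\bar y))\le\eta$. Each preactivation $p_i(\bar y)$ is within $\zeta$ of a known affine function of $\xi$.*

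*(c) $\big|\min P-\frac54\delta\min_{[0,1]^k}F\big|\le\delta/10$.*

*Proof.* Multiply gate $i$ by the $i$-th power of a small positive number, and compensate in its outgoing weights. We may then assume $p=M(y,h)+p^0$ with $\|M\|\le1/100$. This preserves $F$, and it suffices to prove (b) with a correspondingly smaller $\zeta$.

Take $v=(h,h',s,s')$, and regard $p$ and $F$ as affine functions of $(y,h)$. Set $P=\frac54P_0$, where

$$P_0=\tfrac12\|y-\mathbf 1+s\|^2+\tfrac12\|s'-y\|^2+\tfrac12\|h-h'-p\|^2+h^\top h'+\delta F(y,h).$$

*(a)* The third and fourth terms sum to

$$\tfrac12\|h\|^2+\tfrac12\|h'\|^2-p^\top(h-h')+\tfrac12\|p\|^2.$$

Thus the Hessian form of $P_0$ is within $0.03\|\xi\|^2$ of

$$\|y+s\|^2+\|s'-y\|^2+\|h\|^2+\|h'\|^2.$$

This form has norm $3$ and its $v$-block is the identity. For $s_j,s_j'\ge0$, the sum $(y_j+s_j)^2+(s_j'-y_j)^2$ is at least $y_j^2$ and at least $(s_j^2+s_j'^2)/2$. So the form is at least $\|\xi\|^2/3$ on the feasible cone. Multiplying by $5/4$ gives (a).

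*(b)* Here $O(\cdot)$ hides computable factors of size $2^{\mathrm{poly}}$ that do not depend on $\delta$. Put

$$\pi=p-h+h',\qquad g_i=\delta\,\partial_{h_i}F+\sum_{l>i}M_{l,h_i}\pi_l.$$

Stationarity gives $h_i'=\sigma(-p_i)+O(\delta^2)$ and $h_i=\sigma(p_i-g_i)+O(\delta^2)$. Therefore

$$\pi_i=\sigma(p_i)-\sigma(p_i-g_i)+O(\delta^2)=d_ig_i+O(\delta^2),\tag{7}$$

where $d_i\in[0,1]$ equals $1$ if both arguments of $\sigma$ are positive, and $0$ if both are negative. Backward induction gives $g,\pi=O(\delta)$.

Likewise, $s=\sigma(\mathbf 1-y)+O(\delta^2)$ and $s'=\sigma(y)+O(\delta^2)$. The equation for $y$ becomes

$$y-\bar y+\delta\,\partial_yF+M_y^\top\pi=O(\delta^2).\tag{8}$$

Hence $y=\bar y+O(\delta)$. Since $h=\sigma(p)+O(\delta)$, forward induction shows that $p$ is within $O(\delta)$ of the exact preactivations at $\bar y$.

For small $\delta$, the $d_i$ thus define a $\zeta$-gradient $\hat g$ at $\bar y$. By (7), the recursion for $g$ is backpropagation for $\delta F$ up to an error $O(\delta^2)$. So (8) reads $y-\bar y+\delta\hat g=O(\delta^2)$. As $y-\bar y\in\mathcal N(\bar y)$, this proves (b) for small $\delta$.

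*(c)* The first four terms of $P_0$ are nonnegative. For $y$ in the cube, they vanish at $s=\mathbf 1-y$, $s'=y$, $h=\sigma(p)$, $h'=\sigma(-p)$. This gives the upper bound on $\min P$. By (a), a minimizer exists. The proof of (b) shows that it has $F(y,h)=F(\bar y)+O(\delta)$, which gives the lower bound. ∎

#### A.2.3 Realization by Gaussian patches

**Lemma 3.** *Fix $\mu_1>\mu_*$. Given $P$ satisfying Lemma 2(a) and $\alpha>0$, one can construct $\rho>0$, a GEQ with $\gamma=1$ and $\|W\|\le\mu_1$, and an affine map $z\mapsto\xi(z)$, such that:*

*(a) if $z$ is $\rho^2$-stationary for $G$, then $\xi(z)$ is $\alpha$-stationary for $P$;*

*(b) $|\min G-G_0-\rho^2\min P|\le\rho^2\alpha$ for a known constant $G_0$.*

*The model can have either (I) $k$ patches and $\|u\|\le3$, or (II) patches of dimension at most two. All real numbers in the construction are computable to any requested number of bits in polynomial time.*

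*Proof.* Below, $C$ denotes absolute constants. We choose a small constant $\kappa>0$ depending only on $\mu_1$, and then a sufficiently small $\rho$.

**Construction.** By Lemma 2(a) and $8\|y\|\|v\|\le160\|y\|^2+0.1\|v\|^2$, the matrix $H+\operatorname{diag}(200I_k,-I)$ has spectrum in $[0.1,204]$. Let $A$ be its positive square root, and put

$$c'=A^{-1}c,\qquad w=\sqrt{(1+200\kappa^2)/a},\qquad z_*=w\varphi(r_*).$$

Write the state as $z=(z_*\mathbf 1+t,v)$ with $t\in\mathbb R^k$. Set $X=(\kappa t,v)$ and $\xi(z)=X/\rho$. The residual coordinates are

$$r_*-wt_j\quad(j\le k),\qquad r'=\beta_*^{-1/2}(\rho c'-AX).$$

In layout I, patch $j$ contains $r_*-wt_j$, and patch $1$ also contains $r'$. In layout II, each $r_*-wt_j$ is its own patch, and each coordinate of $r'$ is paired with a constant coordinate $r_*$.

We have $\|A(0,v)\|^2\le0.3\|v\|^2$ and $0.3/\beta_*<1/a$. Hence $\|W\|\le\mu_*+C\kappa\le\mu_1$. In layout I, $\|u\|$ tends to $\frac32r_*\sqrt k<3$ as $\kappa$ and $\rho\|c'\|$ tend to zero.

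**The gradient.** Up to a constant, $G=\sum_j\psi(t_j)+\frac12\|v\|^2+J$, where

$$\psi(s)=\tfrac12(z_*+s)^2-\tfrac12e^{-(r_*-ws)^2}.$$

In the two layouts, respectively,

$$J=\tfrac12e^{-(r_*-wt_1)^2}\big(1-e^{-\|r'\|^2}\big),\qquad J=\tfrac12\beta_*\sum_l\big(1-e^{-r_l'^2}\big).$$

Our choices of $w$ and $z_*$ give

$$\psi'(s)=-200\kappa^2s+\chi(s),\qquad \chi(s)=w\int_0^{ws}\big(\varphi'(r_*-s')+a\big)\,ds'.$$

The function $\varphi'+a$ is nonnegative, tends to $a$ at infinity, and vanishes only at $\pm r_*$, in each case to second order. Therefore

$$|\chi(s)|\le C|s|^3,\qquad s\chi(s)\ge C^{-1}\min(s^4,s^2).\tag{9}$$

Applying $\chi$ coordinatewise and differentiating in $X$, we get

$$\nabla_XG=HX-\rho c+A(\Theta-I)(AX-\rho c')+\kappa^{-1}\big(\chi(t)+\Gamma\mathbf e_1,\,0\big).\tag{10}$$

In layout I, $\Theta=\beta_*^{-1}e^{-(r_*-wt_1)^2-\|r'\|^2}I$, and $\Gamma$ is the derivative of $J$ in $t_1$ with $r'$ held fixed. In layout II, $\Theta=\operatorname{diag}(e^{-r_l'^2})$ and $\Gamma=0$. In both, $0\preceq\Theta\preceq CI$ and

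$$\|\Theta-I\|\le C\min(1,\|t\|+\|r'\|^2),\qquad|\Gamma|\le C\|r'\|^2,\qquad|t_1\Gamma|\le C\min(1,\|t\|)\|r'\|^2.$$

**There are no distant stationary points.** Let $z$ be $\rho^2$-stationary, with error vector $e$. Put $\lambda=\rho(1+\|c'\|)$, and take $\rho$ so small that $\lambda\le\kappa^2$.

Complementarity in $v$ gives

$$\|v\|^2=e_v^\top v-\big(A(0,v)\big)^\top\Theta\big(A(0,v)+A(\kappa t,0)-\rho c'\big).$$

Since $\Theta\succeq0$, it follows that

$$\|X\|+\|r'\|\le C(\kappa\|t\|+\lambda).\tag{11}$$

The state with $X=0$ is feasible. Testing stationarity against it gives $X^\top\nabla_XG\le\rho^2\|X\|/\kappa\le\lambda\|X\|$. By (10) and Lemma 2(a),

$$\tfrac13\|X\|^2+\sum_jt_j\chi(t_j)\le C\lambda\|X\|+C\min(1,\|t\|+\|r'\|^2)\big(\|X\|^2+\lambda^2\big).\tag{12}$$

We use (12) twice. First, (9) and (11) give

$$\min(\|t\|^4,\|t\|^2)\le C(\kappa^2\|t\|^2+\kappa^4).$$

For small $\kappa$, this forces $\|t\|\le C\kappa$, and then $\|r'\|\le C\kappa^2$. Second, the minimum on the right of (12) is now at most $C\kappa$. Absorbing its $\|X\|^2$ term on the left gives $\|X\|\le C\lambda$.

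**Comparison with $P$.** On the ball $\|X\|\le C\lambda$, the first $k$ neurons are positive, so their constraints are inactive. On the same ball, (10) gives

$$\|\nabla_XG-\rho\nabla P(X/\rho)\|\le C\lambda^2/\kappa^4.\tag{13}$$

Thus $\xi(z)$ is stationary for $P$ with error at most $C\rho(1+\|c'\|)^2/\kappa^4$. This proves (a) for small $\rho$.

A minimizer of $G$ is stationary, so it lies in this ball. A minimizer $\xi$ of $P$ satisfies $\xi^\top H\xi=c^\top\xi$, hence $\|\xi\|\le3\|c\|$, so $\rho\xi$ lies in the ball too. Integrating (13) from $X=0$ proves (b) for small $\rho$, with $G_0=G|_{X=0}-\rho^2P(0)$. ∎

#### A.2.4 Completing the reduction

**Rounding.** Round $W$ and $u$ entrywise to rationals within $\varepsilon$, and let $\tilde T$ be the resulting map. If $z$ is an $\varepsilon$-equilibrium of $\tilde T$, then $z'=\tilde T(z)$ is within $\varepsilon$ of $z$ and has polynomial norm. Since $\Phi$ is bounded and $1$-Lipschitz,

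$$z'=\sigma\big(W^\top\Phi(u-Wz')+e\big),\qquad\|e\|\le\varepsilon\cdot\mathrm{poly}.$$

So $z'$ is $(\varepsilon\cdot\mathrm{poly})$-stationary for the unrounded objective. If $\mu_1<\mu$ and $\varepsilon$ is small, the rounded matrix has norm at most $\mu$.

**Decoding.** Fix $\mu_1\in(\mu_*,\mu)$ and apply Lemmas 1–3 with $k=2$, layout I and $\alpha=\delta^2$. For sufficiently small $\varepsilon=2^{-\mathrm{poly}}$, the point $z'$ is $\rho^2$-stationary. Its associated point $\bar y$ therefore has $\operatorname{Res}(\bar y)\le2\eta$. From $z$ we compute a rational point of the square within $\eta/(2+L)$ of $\bar y$, and this point satisfies (5). Membership in CLS is Proposition 1. ∎

### A.3 Proofs for proposition 3

Take a Boolean formula with $\nu$ variables. Apply bit extraction to $2y$, where $y\in[0,1]$. Let $S(y)\in[0,1]$ be the result of evaluating the formula on these bits, and set

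$$F(y)=-S(y)+\frac{32}{\ell}\,\sigma\Big(D-\frac{3\ell}8\Big).$$

If $D\le7\ell/16$, the bits are exact. Otherwise the second term exceeds $2$. Every assignment occurs at a cell center, where $D=0$. Thus $\min F=-1$ if the formula is satisfiable, and $\min F=0$ otherwise.

Apply Lemmas 2 and 3 with $k=1$, layout I, $\alpha=\delta^2$ and $\mu_1\in(\mu_*,\mu)$. The quantity $(\min G-G_0)/(\rho^2\delta)$ is at most $-1$ in the satisfiable case and at least $-1/5$ otherwise.

Minimizers have bounded norm, so rounding the entries to polynomially many bits changes $\min G$ by less than $\rho^2\delta/10$. An approximation within $\rho^2\delta/10$ then decides satisfiability. ∎

### A.4 Proofs for proposition 4

We first build a neuron whose objective is almost flat on an interval and almost monotone on each side of it. An exponentially small force then moves this neuron a long way.

**Lemma 4.** *For every large integer $R$, there is a one-neuron GEQ with $\gamma=1$, $O(R^9)$ patches of dimension two, entries of $u$ bounded by $R^{O(1)}$, and $\|W\|^2\le1/a+O(1/R)$. For an explicit $o_*\in(2,R^5-2)$, its objective $V$ satisfies*

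$$V'(o)\le e^{-R^2/2}\ \text{ on }[0,o_*+2],\qquad V'(o)\ge-e^{-R^2/2}\ \text{ on }[o_*-2,R^5].$$

*Proof.* A constant second coordinate multiplies a one-dimensional Gaussian by any desired amplitude in $(0,1]$. Repeating a patch gives larger amplitudes.

Define

$$\Psi(s)=\tfrac a2s^2+\varphi(r_*)s+\tfrac12\beta_*-\tfrac12e^{-(r_*-s)^2}.$$

Then $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=a+\varphi'(r_*-s)\ge0$. So $\Psi$ is nonnegative, decreases on $s\le0$, increases on $s\ge0$, and is of order $s^4$ on $[-1,1]$.

Put $E(c)=R^9\Psi(c/R^3)$ and $g(s)=\pi^{-1/2}e^{-s^2}$. Gaussian convolution gives

$$(E*g)(s)=\frac{aR^3}2s^2+\varphi(r_*)R^6s-\frac{R^9}2\cdot\frac{R^3}{\sqrt{R^6+1}}\exp\Big(-\frac{(r_*R^3-s)^2}{R^6+1}\Big)+\text{const}.$$

Set $w_0=(aR^3)^{-1/2}$, $o_*=\varphi(r_*)R^6w_0$ and $s=w_0(o-o_*)$. The first two terms then equal $o^2/2$ plus a constant. Up to a constant, define

$$V(o)=(E*g)(s)-\frac1R\sum_{c\in\mathbb Z/R,\ |c|\le R}E(c)\,g(s-c).$$

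This is a GEQ objective. The wide Gaussian uses $R^9$ patches, whose squared weights sum to $R^9w_0^2/(R^6+1)<1/a$. In the finite sum, every nonzero amplitude lies between $R^{-O(1)}$ and $O(1)$. That sum therefore uses $O(R^2)$ patches, each with squared weight $w_0^2$. This proves the size and norm bounds.

For $o\in[0,R^5]$ we have $|s|\le R^4$. Let $K(c)$ be either $E(c)g'(s-c)$ or $g'(s-c)$. These functions are entire and decay rapidly on horizontal strips, and $\int|K(c\pm iR)|\,dc\le R^{O(1)}e^{R^2}$. Poisson summation, with the Fourier integrals shifted to those two lines, gives

$$\Big|\frac1R\sum_{c\in\mathbb Z/R}K(c)-\int K\Big|\le R^{O(1)}e^{R^2}\sum_{n\ne0}e^{-2\pi|n|R^2}\le e^{-4R^2}.\tag{14}$$

Consequently, $V'(o)/w_0$ is within $e^{-4R^2}$ of the lattice sum $R^{-1}\sum_{|c|>R}E(c)g'(s-c)$.

Suppose $s\ge-1$. The terms with $c<-R$ contribute at most $R^{O(1)}e^{-(R-1)^2}$ in absolute value. For the other terms, let $\tilde E(c)=E(c)\mathbf 1_{\{c>R\}}$, which is nondecreasing. Since $g'(s-c)$ has the sign of $c-s$,

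$$\frac1R\sum_c\tilde E(c)g'(s-c)\ \ge\ \frac{\tilde E(s)}R\sum_cg'(s-c)\ \ge\ -R^{O(1)}e^{-4R^2}.$$

The last step uses (14) and $\int g'=0$. Hence $V'\ge-e^{-R^2/2}$ when $s\ge-1$. Exchanging the two tails gives $V'\le e^{-R^2/2}$ when $s\le1$. Since $2w_0\le1$, the lemma follows. ∎

*Proof of Proposition 4.* Fix $\mu_1\in(\mu_*,\mu)$. Apply Lemmas 1–3 with $k=2$, layout II and $\alpha=\delta^2$, and call the resulting model the core. Every $\rho^2$-stationary core state $z$ determines a point $\bar y$ with $\operatorname{Res}(\bar y)\le2\eta$.

Enumerate the preactivations $q_i$ that index cells, over both coordinates and both shifts. By Lemma 2(b), each $q_i(\bar y)$ is within $\zeta<\ell/8$ of a known affine function of $z$. Multiply that function by a small positive number to obtain $\pi_i(z)$, whose linear part has norm at most one and which satisfies $|\pi_i|\le1$ on these stationary states. There is then a known $\Delta=2^{-\mathrm{poly}}$ such that

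$$|q_i(\bar y)|\ge\ell/4\quad\Longrightarrow\quad \operatorname{sign}(q_i(\bar y))\,\pi_i(z)\ge\Delta.\tag{15}$$

For each $i$, add a neuron $o_i$ with its own copy of the patches in Lemma 4. Also add one patch with residual

$$\omega\big(\pi_i(z)-\omega o_i\big),\qquad\omega=2^{-R}.$$

Pad all patches to dimension two. Apart from these last rows, the weight matrix is block diagonal. So its norm is below $\mu$ when $R$ is a sufficiently large polynomial. Round as in A.2.4, finely enough that every exact equilibrium of the rational instance is $2^{-4R}$-stationary for the unrounded objective.

Consider any such equilibrium. Each coupling patch changes the gradient of the core by at most $\omega$. For large $R$, the core state is therefore $\rho^2$-stationary, and (15) applies. Cauchy–Schwarz in (2) gives $o_i=O(R^{9/2})\le R^5$. Moreover,

$$\partial_{o_i}G=V'(o_i)-\omega^2\varphi\big(\omega(\pi_i(z)-\omega o_i)\big).$$

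Choose the polynomial $R$ large enough that $\omega R^5\le\Delta/2$ and $\omega^3\Delta/4>e^{-R^2/2}+2^{-4R}$. Lemma 4 then gives two cases.

- If $\pi_i(z)\ge\Delta$, then $\partial_{o_i}G<-2^{-4R}$ on $[0,o_*+2]$. Stationarity forces $o_i>o_*+2$.
- If $\pi_i(z)\le-\Delta$, then $\partial_{o_i}G>2^{-4R}$ on $[o_*-2,R^5]$. Stationarity forces $o_i<o_*-2$.

A point within $\ell_\infty$-distance one of the equilibrium thus reveals the sign of every $q_i(\bar y)$ with $|q_i(\bar y)|\ge\ell/4$.

In each coordinate, one of the two shifts has $D\le\ell/4$. All its cell-indexing preactivations satisfy $|q_i|\ge\ell/2-D\ge\ell/4$, so its cell is read correctly. Form the four candidate cell centers and project them onto the square. One of them is within $\ell$ of $\bar y$, and so has $\operatorname{Res}\le2\eta+(2+L)\ell\le3\eta$. Testing the four candidates solves (5). ∎
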